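# Private Data Removes the Exponential Gain of Approximate Gradient Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** In privacy-flexible federated learning, each client copies a proportion $c$ of its data to $d$ other clients and keeps the rest private. When all data can be copied, a server that adapts its decoding to the stragglers can make the variance of its gradient estimate exponentially small in $d$. We ask whether this gain survives when the same messages must also carry private gradients, and show that it does not. For $c\le (d+1)/(d+5)$, we find the exact minimum variance over all balanced placements and all unbiased linear codes. For every fixed $0<c<1$, it approaches the floor set by the private data only at rate $1/d$. Exponential decay returns when the messages are slightly longer. With straggling probability $p$, the threshold is a relative overhead of $1/((1-p)(d+1))$, and we determine the exponent above it.

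## I. Introduction

In federated learning (FL), a server trains a model from updates computed by clients on their own data [1]. Clients that fail to respond, called stragglers, make the aggregated gradient noisy. Gradient coding [2] counters this by storing each example at several clients. Approximate gradient coding [3]–[6] gives up exact recovery in exchange for less replication.

The benefit of replication depends on the decoder. Suppose that every example is stored $r$ times and that clients straggle independently with probability $p$. With *fixed decoding*, as in [4], [7], the weight of a received message does not depend on who else responded. The normalized variance of an unbiased estimate is then at least $p/((1-p)r)$ [5, Prop. A.1]. With *adaptive decoding*, the bound drops to $p^r/(1-p^r)$ [5, Prop. A.3]. Fractional repetition attains this value [2], [3], and expander codes attain its exponent [5]. A second line of work trades replication for message length, both for exact recovery [8]–[10] and for approximate recovery [11].

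Makkonen, Niemelä, Hollanti and Kas Hanna [12] brought gradient coding to FL through a *privacy-flexible* model, in which only a proportion $c$ of each client's data may be copied. They share this data at random, use fixed decoding, and show that sharing reduces the variance. The private data sets a variance floor that no code can lower. Their scheme exceeds this floor by $cp/((1-p)r)$, whereas the bound of [5] for adaptive decoding only forces an excess of $cp^r/(1-p^r)$. This suggests that a better decoder could improve the excess exponentially.

In this work, we show that no linear code with messages of the same length can do so. Rescaling a message to compensate for a straggler also rescales the private gradients inside it, and no choice of encoding avoids this cost. Theorem 1 bounds the excess in terms of the overlap between clients. It implies that the weights of [12] are nearly optimal for their own placement when there are many clients. Theorem 2 gives an optimal code and its variance in closed form. Theorem 3 locates the message length at which exponential decay returns. The lower bounds allow arbitrary matrix coefficients and decoders that depend on the entire straggler pattern. To our knowledge, they are the first that account for the interference between private and replicated gradients.

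## II. Preliminaries

### A. Notation

Let $[N]=\{1,\dots,N\}$. For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product, and $I$ is the identity. We write
$$\mathrm{KL}(a\|b)=a\ln\frac ab+(1-a)\ln\frac{1-a}{1-b}.$$
Throughout, $p,c\in(0,1)$, $q=1-p$, and $r=d+1\ge2$.

### B. System Model

Each of $N$ clients owns $n$ examples, of which $cn$ are non-private. The total is $M=Nn$. Example $j$ has gradient $\mathbf g_j\in\mathbb R^m$, and the server wants $\mathbf g=\sum_j\mathbf g_j$. Client $i$ responds if $\xi_i=1$, where the $\xi_i$ are independent Bernoulli variables with mean $q$.

A *placement* assigns to each example $j$ a set $\mathcal H_j$ of holders. A private example is held by its owner alone. A non-private example is held by its owner and $d$ other clients. The placement has *overlap at most $\omega$* if no two clients hold more than $\omega rcn$ examples in common. It is *balanced* if every client holds $rcn$ non-private examples. A balanced placement has overlap at most $1$.

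In a *linear code with overhead $m'$*, client $i$ sends
$$\mathbf f_i=\sum_{j:\,i\in\mathcal H_j}E_{ij}\,\mathbf g_j\in\mathbb R^{m+m'},$$
where the $E_{ij}$ are fixed real matrices. The usual setting is $m'=0$. The server outputs
$$\hat{\mathbf g}=\sum_iD_i\mathbf f_i=\sum_jA_j\mathbf g_j,\qquad A_j=\sum_{i\in\mathcal H_j}D_iE_{ij}.$$
Here $D_i$ is any $m\times(m+m')$ matrix function of $(\xi_1,\dots,\xi_N)$ that vanishes when $\xi_i=0$. The code is *unbiased* if $\mathbb EA_j=I$ for all $j$. Its *normalized variance* is
$$V=\frac1{Mm}\sum_j\mathbb E\|A_j-I\|^2 .$$

For scalar coefficients, this is the error measure of [3], [5]. If the $\mathbf g_j$ are independent uniformly random unit vectors, then $\mathbb E\|\hat{\mathbf g}-\mathbf g\|^2=MV$. Lower bounds on $V$ therefore also apply to worst-case gradients of norm one.

A private example is lost with probability $p$, so it contributes at least $mp/q$ to the sum. Hence
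$$V\ge V_0\triangleq\frac{(1-c)p}{q}.$$
We call $V-V_0$ the *excess*. It is the only part of $V$ that sharing can reduce. The scheme of [12] gives each received copy of example $j$ the weight $1/(q|\mathcal H_j|)$. Its excess is $pc/(qr)$ on every placement.

## III. Proposed Scheme

### A. Grouped Data Sharing

Suppose that $r$ divides $N$. We split the clients into groups of size $r$, and each client gives its non-private data to the other members of its group. This is the fractional repetition placement of [2], applied to the non-private data. It is balanced and has overlap $1$.

The first theorem explains why a large overlap is desirable. It is proved in Appendix A.

**Theorem 1.** *Every unbiased linear code with $m'=0$, on a placement with overlap at most $\omega$, satisfies*
$$V-V_0\ \ge\ \frac{pc}{qr}\cdot\frac{1-c}{1-c+qc\,\omega}.$$

The first factor is the excess of [12]. On a balanced placement, no code can improve on it by more than a factor $(1-pc)/(1-c)$, however large $d$ is.

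The conclusion is stronger for the sharing of [12], in which each non-private example goes independently to $d$ uniformly chosen other clients. Two clients then hold $rcn\,d/(N-1)$ common examples on average. By the law of large numbers, the overlap tends to $d/(N-1)$ as $n\to\infty$. On this placement, the best possible improvement is therefore at most a factor
$$1+\frac{qcd}{(1-c)(N-1)}+o(1).$$

### B. Approximate Gradient Coding

Under grouped sharing, let $\mathbf x_i$ be the sum of the private gradients of client $i$. Let $\mathbf y$ be the sum of all non-private gradients in its group. The client sends $\mathbf x_i+\mathbf y/r$, which is the message of [12] up to scaling.

If $k$ members of a group respond, the server gives each of their messages the weight
$$w(k)=\frac{r}{\theta\,(ck+(1-c)r)},\qquad \theta\triangleq\mathbb E\left[\frac{k}{ck+(1-c)r}\right],\quad k\sim\mathrm{Binomial}(r,q).\tag{1}$$
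This weight interpolates between the constant $1/q$ at $c=0$ and a multiple of $1/k$ at $c=1$. The next theorem, proved in Appendix B, shows that the resulting code is optimal.

**Theorem 2.** *The grouped code with decoder (1) is unbiased and has normalized variance*
$$V^\star=\left(\mathbb E\left[\frac{k}{ck+(1-c)r}\right]\right)^{-1}-1 .$$
*If $c\le(d+1)/(d+5)$, then every unbiased linear code with $m'=0$ on a balanced placement has $V\ge V^\star$. Furthermore, for fixed $p$ and $c$, as $d\to\infty$,*
$$V^\star=V_0+\frac{pc(1-c)}{q(1-pc)\,r}+O(r^{-2}).$$

The optimality is exact for every $p$, $n$ and $m$, and the lower bound holds whether or not $r$ divides $N$. The condition on $c$ covers all $c\le1/2$ when $d\ge3$. It also covers every fixed $c<1$ once $d$ is large.

At $c=1$, the formula for $V^\star$ gives the classical value $p^r/(1-p^r)$. Any fixed proportion of private data thus changes the decay of the excess from exponential to $1/d$. Remark 1 in Appendix B shows that the condition on $c$ cannot be dropped: when $1-c$ is below about $p/d$, a code with large signed coefficients does slightly better.

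### C. Longer Messages

Sending $\mathbf x_i$ and $\mathbf y$ separately removes the interference but doubles the message. Far less is needed. The members of a group can append short shares of $\mathbf y$ under a maximum distance separable code, as in the communication-efficient codes of [8], [9]. The next theorem shows that no linear code achieves exponential decay with asymptotically less overhead, and that none has a better exponent. It is proved in Appendix C.

**Theorem 3.** *Fix $p$, $c$ and $x\ge0$. Let $r\to\infty$, with $r$ dividing $N$ and $m'/m=(x+o(1))/r$. Let $\mathcal E$ be the infimum of $V-V_0$ over balanced placements and unbiased linear codes with overhead $m'$. Then*
$$\mathcal E=\begin{cases}\Theta(1/r), & x<1/q,\\[2pt] \exp\big(-r\,[\mathrm{KL}(1/x\,\|\,q)+o(1)]\big), & x>1/q.\end{cases}$$

At the threshold, the expected number of extra coordinates received from a group equals the dimension of one gradient. Below it, the extra coordinates improve the excess by at most a constant factor.

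## IV. Numerical Results

### A. Setup

We evaluate the formulas above at $p=c=1/2$, where $V_0=0.5$. The last column of the table corresponds to sending $\mathbf x_i$ and $\mathbf y$ separately, which has excess $cp^r/(1-p^r)$.

### B. Results

| $d$ | Excess of [12] | Bound of Theorem 1 ($\omega=1$) | Optimum $V^\star-V_0$ | Separate messages |
|---|---|---|---|---|
| 3 | 0.1250 | 0.0833 | 0.0954 | 0.0333 |
| 7 | 0.0625 | 0.0417 | 0.0446 | $2.0\times10^{-3}$ |
| 15 | 0.0313 | 0.0208 | 0.0216 | $7.6\times10^{-6}$ |

The optimal code removes between about a quarter and a third of the excess of [12]. The remainder is unavoidable with messages of length $m$. At $d=15$, it is more than a thousand times the excess with separate messages.

## V. Conclusion

Private data affects gradient coding in two ways. It sets a variance floor, and it prevents the server from fully exploiting the replicated data. We have quantified the second effect exactly and found the communication needed to remove it.

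The results concern unbiased linear codes and the measure $V$, which does not reward codes tuned to correlations between gradients. Within this setting, the exact optimum for $c>(d+1)/(d+5)$ remains open. So do the constant below the threshold in Theorem 3 and the case $x=1/q$.

## Appendix A: Proof of Theorem 1

We first reduce the problem to the $r$ holders of a single example. This reduction is used for all three theorems. Put
$$s=\frac{(1-c)r}{c\,\omega}.$$

A *local code* consists of fixed matrices $B_i\in\mathbb R^{m\times m}$ and $C_i\in\mathbb R^{m'\times m}$, together with random matrices $W_i\in\mathbb R^{m\times m}$ and $U_i\in\mathbb R^{m\times m'}$, for $i\in[r]$. The random matrices are functions of $(\xi_1,\dots,\xi_r)$, vanish when $\xi_i=0$, and satisfy
$$\mathbb EW_i=I,\qquad \mathbb E\sum_i(W_iB_i+U_iC_i)=rI.$$
The cost of a local code is
$$\Psi=\mathbb E\left[\sum_i\Big\|W_i-\frac{\xi_i}qI\Big\|^2+\frac1s\Big\|\sum_i(W_iB_i+U_iC_i)-rI\Big\|^2\right].\tag{2}$$
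Let $\Psi^\star$ be the infimum of this cost.

**Proposition 1.** *Every unbiased linear code on a placement with overlap at most $\omega$ satisfies*
$$V-V_0\ge \frac{cs}{r^2m}\,\Psi^\star.$$

*Proof.* Let $\bar E_i$ be the average of $E_{ij}$ over the private examples of client $i$. Unbiasedness gives $\mathbb E[D_i]\bar E_i=I$, so $\bar E_i$ has rank $m$. After an invertible change of coordinates in $\mathbf f_i$, undone in $D_i$, we may assume that $\bar E_i=\binom I0$. Write $D_i=(W_i\ \ U_i)$, so that $\mathbb EW_i=I$. For non-private $j$, write $rE_{ij}=\binom{B_{ij}}{C_{ij}}$.

Let $X_i=\mathbb E\|W_i-(\xi_i/q)I\|^2$. Then $\mathbb E\|W_i-I\|^2=mp/q+X_i$. By convexity, the private examples of client $i$ contribute at least $(1-c)n(mp/q+X_i)$ to $MmV$. Therefore,
$$Mm(V-V_0)\ge(1-c)n\sum_iX_i+\sum_{j\text{ non-private}}\mathbb E\|A_j-I\|^2.\tag{3}$$

We can write $W_i-(\xi_i/q)I=\xi_iR_i$, where $R_i$ has mean zero and depends only on the other indicators. Expand $R_i$ in the orthonormal basis $\chi_T=\prod_{l\in T}(\xi_l-q)/\sqrt{pq}$ [13, Ch. 8]. This gives
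$$X_i=q\sum_{\emptyset\ne T\subseteq[N]\setminus\{i\}}\|\hat R_i(T)\|^2 .$$

For $i\in\mathcal H_j$, let $W_{ij}$ and $U_{ij}$ be the conditional expectations of $W_i$ and $U_i$ given $(\xi_l)_{l\in\mathcal H_j}$. Put $X_{ij}=\mathbb E\|W_{ij}-(\xi_i/q)I\|^2$. Then $X_{ij}$ is the part of the sum above with $T\subseteq\mathcal H_j$. Each set $T\cup\{i\}$ contains at least two clients, so it lies in at most $\omega rcn$ holder sets. Hence
$$\sum_{j:\,i\in\mathcal H_j}X_{ij}\le\omega rcn\,X_i.$$

Since $(1-c)n/(\omega rcn)=s/r^2$, Jensen's inequality shows that the right side of (3) is at least
$$\frac s{r^2}\sum_{j\text{ non-private}}\left(\sum_{i\in\mathcal H_j}X_{ij}+\frac1s\,\mathbb E\Big\|\sum_{i\in\mathcal H_j}(W_{ij}B_{ij}+U_{ij}C_{ij})-rI\Big\|^2\right).$$
Each of the $cM$ terms in parentheses is the cost of a local code. ∎

For the rest of this appendix and in Appendix B, let $m'=0$. A local code then satisfies $\sum_iB_i=rI$, and
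$$\Psi=\Phi-\frac{rm}q-\frac{r^2m}s,\qquad\Phi\triangleq\sum_i\mathbb E\|W_i\|^2+\frac1s\,\mathbb E\Big\|\sum_iW_iB_i\Big\|^2.\tag{4}$$

Define $G$ by
$$G^{-1}=\frac1r\sum_iB_i^{\top}B_i=I+\frac1r\sum_i(B_i-I)^\top(B_i-I).$$
Its eigenvalues lie in $(0,1]$. Direct computation gives
$$\sum_i\operatorname{tr}(B_iGB_i^\top)=rm,\qquad\sum_i\|B_iG\|^2=r\operatorname{tr}G\le rm,\qquad\sum_i\|(B_i-I)G\|^2=r\operatorname{tr}(G-G^2).\tag{5}$$
Similarly, $\sum_{i,l}\|B_lGB_i^\top\|^2=r^2m$. By the first identity in (5) and Cauchy–Schwarz, the terms with $i=l$ contribute at least $rm$. Thus
$$\sum_{i\ne l}\|B_lGB_i^\top\|^2\le rdm.\tag{6}$$

We bound $\Phi$ by duality. Write $\mathbb E_i$ for expectation conditioned on $\xi_i=1$.

**Proposition 2.** *Let $t,\gamma,h\in\mathbb R$. Let $Z$ be an $m\times m$ matrix function of $(\xi_1,\dots,\xi_r)$ such that $\mathbb E_iZ=\gamma I+phB_iG$ for all $i$. Then $\Phi\,\Gamma\ge(rm)^2(t+\gamma+ph)^2$, where*
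$$\Gamma=qrm\,t^2+q\sum_i\mathbb E_i\|(Z-\mathbb E_iZ)B_i^\top\|^2+s\,\mathbb E\|Z\|^2.\tag{7}$$

*Proof.* Let $\Lambda_i=tI+(\mathbb E_iZ)B_i^\top$. By (5), $\sum_i\operatorname{tr}\Lambda_i=rm(t+\gamma+ph)$. Since $\mathbb EW_i=I$ and $W_i=\xi_iW_i$,
$$\sum_i\operatorname{tr}\Lambda_i=\sum_i\mathbb E\big\langle W_i,\ \xi_i(\Lambda_i-ZB_i^\top)\big\rangle+\mathbb E\Big\langle\frac1{\sqrt s}\sum_iW_iB_i,\ \sqrt s\,Z\Big\rangle .$$
Apply Cauchy–Schwarz, and note that
$$\mathbb E\big[\xi_i\|\Lambda_i-ZB_i^\top\|^2\big]=qmt^2+q\,\mathbb E_i\|(Z-\mathbb E_iZ)B_i^\top\|^2.\qquad∎$$

To prove the theorem, take $Z=\gamma I+h\sum_l(\xi_l-q)B_lG$, which satisfies the hypothesis of Proposition 2. By independence, (5) and (6),
$$\Gamma\le m\big[qrt^2+s\gamma^2+pqr(s+qd)h^2\big].$$
Choose $t=1/(qr)$, $\gamma=1/s$ and $h=1/(qr(s+qd))$. The bracket then equals $t+\gamma+ph$, so $\Phi\ge r^2m(t+\gamma+ph)$. By (4),
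$$\Psi^\star\ge\frac{prm}{q(s+qd)}\ge\frac{prm}{q(s+qr)}.$$
Proposition 1 now gives
$$V-V_0\ge\frac{pc}{qr}\cdot\frac s{s+qr},$$
which is the stated bound. ∎

## Appendix B: Proof of Theorem 2

*Variance of the grouped code.* A private example of client $i$ has coefficient $\xi_iw(k)$, and a non-private example has coefficient $kw(k)/r$. Since $\mathbb E[\xi_i\mid k]=k/r$, both have mean $\mathbb E[kw(k)]/r=1$. Moreover,
$$V+1=\mathbb E\left[\Big((1-c)\frac kr+c\frac{k^2}{r^2}\Big)w(k)^2\right]=\frac1\theta .$$

For the expansion, expand the smooth function $z\mapsto z/(1-c+cz)$ about $z=q$. The third and fourth central moments of $k/r$ are $O(r^{-2})$, so
$$\theta=\frac q{1-pc}-\frac{pqc(1-c)}{r(1-pc)^3}+O(r^{-2}).$$
Inverting gives the stated expansion.

*Lower bound.* Take $\omega=1$. Then $s=(1-c)r/c$, and the hypothesis on $c$ reads $s\ge4$. Put
$$k=\sum_{i=1}^r\xi_i,\qquad f(k)=\frac k{k+s},\qquad\bar f=\mathbb Ef(k)=c\theta .$$
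It suffices to prove that every local code satisfies
$$\Phi\ge\frac{r^2m}{s\bar f}.\tag{8}$$
Indeed, (4) and Proposition 1 then give
$$V\ge V_0+\frac c{\bar f}-\frac{1-c}q-c=\frac1\theta-1.$$

Let $\Delta f(k)=f(k+1)-f(k)$. Let $k'\sim\mathrm{Binomial}(d,q)$ and $k''\sim\mathrm{Binomial}(d-1,q)$. Define
$$f^*=\mathbb Ef(k'+1),\qquad h=\mathbb E\,\Delta f(k''+1),\qquad\gamma=f^*-ph,$$
$$\varepsilon=\gamma-\bar f,\qquad v=\operatorname{Var}f(k).$$
The following proposition is the only place where $s\ge4$ is used.

**Proposition 3.** *If $s\ge4$, then $\varepsilon\ge0$, $\ pqrh^2\le v$, and $2\varepsilon\bar f+qr\varepsilon^2\le v$.*

*Proof.* For $a=1,2,3$, let
$$\mu_a=\mathbb E\,\frac1{(k'+s)(k'+s+1)\cdots(k'+s+a-1)}=\frac1{(a-1)!}\int_0^1z^{a-1}\psi(z)\,dz,$$
where $\psi(z)=(1-z)^{s-1}(1-qz)^d$ on $[0,1]$. The equality is the beta integral, combined with $\mathbb E(1-z)^{k'}=(1-qz)^d$.

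The function $\psi$ is log-concave, and convolutions of log-concave functions are log-concave [14]. Hence
$$F(u)=\frac12\int_0^1(z-u)_+^2\,\psi(z)\,dz$$
is log-concave. At $u=0$, the inequality $FF''\le(F')^2$ becomes
$$\mu_1\mu_3\le\mu_2^2.\tag{9}$$

Let $h_1=\mathbb E\,\Delta f(k')=s\mu_2$. Conditioning on one indicator gives $f^*-\bar f=ph_1$, so $\varepsilon=p(h_1-h)$. Conditioning in the same way gives $h_1-h=p\,\mathbb E[-\Delta^2f(k'')]$, where
$$-\Delta^2f(k)=\frac{2s}{(k+s)(k+s+1)(k+s+2)}>0 .$$
For every nonnegative function $g$, we have $p\,\mathbb Eg(k'')\le\mathbb Eg(k')$. Consequently,
$$0\le h\le h_1,\qquad0\le\varepsilon\le2ps\mu_3\le2\mu_2 .$$

Next, $\operatorname{Cov}(f(k),\xi_i)=pqh_1$ for each $i$. Bessel's inequality gives
$$v\ge pqrh_1^2=pqrs^2\mu_2^2,$$
and in particular $v\ge pqrh^2$.

Finally, $\bar f=qr\,\mathbb E[1/(k'+s+1)]=qr(\mu_1-\mu_2)$. Using (9) and $s\ge4$,
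$$2\varepsilon\bar f+qr\varepsilon^2=qr\varepsilon\,(2\mu_1-2\mu_2+\varepsilon)\le2qr\varepsilon\mu_1\le4pqrs\,\mu_1\mu_3\le4pqrs\,\mu_2^2\le v.\qquad∎$$

We now apply Proposition 2 with $t=1-f^*$, so that $t+\gamma+ph=1$. Let
$$Y=\sum_l\xi_l(B_l-I)=\sum_l(\xi_l-q)(B_l-I),$$
and define
$$Z=\begin{cases}\gamma(I-G)+\big(f(k)I+hY\big)G, & k\ge1,\\ 0, & k=0.\end{cases}$$
Since $\mathbb E_if(k)=f^*$ and $\mathbb E_iY=p(B_i-I)$, we have $\mathbb E_iZ=\gamma I+phB_iG$, as required. To obtain (8), it remains to show that $\Gamma\le ms\bar f$.

*The first two terms of (7).* Condition on $\xi_i=1$, and write $\operatorname{Var}_i$ for the conditional variance, which for functions of $k$ does not depend on $i$. For $l\ne i$, the conditional covariance of $f(k)$ and $\xi_l$ is $pqh$. Hence $\rho=f(k)-hk$ is conditionally uncorrelated with each $\xi_l$, and
$$\operatorname{Var}_if(k)=\operatorname{Var}_i\rho+pqdh^2.$$
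On the same event,
$$Z-\mathbb E_iZ=(\rho-\mathbb E_i\rho)\,G+h\sum_{l\ne i}(\xi_l-q)B_lG,$$
and the summands are uncorrelated. By (5) and (6),
$$\sum_i\mathbb E_i\|(Z-\mathbb E_iZ)B_i^\top\|^2\le rm\big(\operatorname{Var}_1\rho+pqdh^2\big)=rm\operatorname{Var}_1f(k).$$
The first two terms of (7) therefore sum to at most
$$qrm\,\mathbb E_1(1-f(k))^2=m\,\mathbb E\big[k(1-f(k))^2\big].\tag{10}$$

*The last term of (7).* We have $\mathbb E[Y\mid k]=0$, and $Y=0$ when $k=0$. By (5), $\mathbb E\|Z\|^2$ is the sum, over the $m$ eigenvalues $\alpha\in(0,1]$ of $G$, of
$$\big(\bar f+(1-\alpha)\varepsilon\big)^2+\alpha^2v-p^r\gamma^2(1-\alpha)^2+pqrh^2\alpha(1-\alpha).$$
Subtracting $\mathbb Ef(k)^2=\bar f^2+v$ from this expression leaves
$$(1-\alpha)\Big[2\varepsilon\bar f+(1-\alpha)(\varepsilon^2-p^r\gamma^2)+\alpha\,pqrh^2-(1+\alpha)v\Big].$$
Since $0\le\varepsilon\le\gamma$ and $1-p^r\le qr$, we have $(1-\alpha)(\varepsilon^2-p^r\gamma^2)\le qr\varepsilon^2$. By Proposition 3, the bracket is at most $2\varepsilon\bar f+qr\varepsilon^2-v\le0$. Thus
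$$\mathbb E\|Z\|^2\le m\,\mathbb Ef(k)^2.\tag{11}$$

Combining (10) and (11) with the identity $k(1-f(k))^2+sf(k)^2=sf(k)$ gives $\Gamma\le ms\bar f$. This proves (8) and the theorem. ∎

**Remark 1.** The condition $s\ge4$ cannot be weakened to allow a fixed $s<p$. Let $r$ be even, and give half of each group the sign $\sigma_i=1$ and the other half $\sigma_i=-1$. Client $i$ sends $a_i\mathbf x_i+L\sigma_i\mathbf y$. The server weights a received message by
$$1-\bar\sigma\sigma_i+\frac{\sigma_i}{Lk(1-p^r)},$$
where $\bar\sigma$ is the mean sign of the responders. The constants $a_i$ are chosen to make the code unbiased.

The coefficient of $\mathbf y$ is $1/(1-p^r)$ whenever $k\ge1$. For such $k$, the numbers $1-\bar\sigma\sigma_i$ of the responders have sum and sum of squares both equal to $k(1-\bar\sigma^2)$. The conditional mean of this quantity is $r(k-1)/(r-1)$. As $L\to\infty$, the variance therefore tends to
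$$V^\pm=\frac{(1-c)(r-1)}{qr-1+p^r}+\frac c{1-p^r}-1 .$$

Now fix $p$ and $s$, and let $u=qr\to\infty$. Expanding in central moments gives
$$\Big(\mathbb E\frac1{k+s}\Big)^{-1}=u+s-p+\frac{p(s-1)}u+O(u^{-2}).$$
Substituting this into $V^\star+1=c\big/\big(1-s\,\mathbb E\frac1{k+s}\big)$ yields
$$V^\star-V^\pm=\frac{csp(p-s)}{u^3}+O(u^{-4}).$$
For $s<p$, this is positive once $r$ is large.

## Appendix C: Proof of Theorem 3

*Upper bounds.* For any $x$, the code of Theorem 2 ignores the extra coordinates and has excess $O(1/r)$.

For $x>1/q$, use grouped sharing. Split an $rm'\times m$ Vandermonde matrix with distinct nodes into blocks $C_1,\dots,C_r$ of $m'$ rows each. The $i$th member of a group sends $(\mathbf x_i,C_i\mathbf y)$. The server recovers $\mathbf y$ whenever $km'\ge m$.

Let $\pi=\Pr(km'<m)$. Give each received $\mathbf x_i$ the weight $1/q$ and each recovered $\mathbf y$ the weight $1/(1-\pi)$. This code is unbiased and has excess $c\pi/(1-\pi)$. The Chernoff–Hoeffding bound [15] gives
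$$\pi\le\exp\big(-r\,[\mathrm{KL}(1/x\,\|\,q)+o(1)]\big).$$

*Lower bounds.* Take $\omega=1$, so that $s=(1-c)r/c$. Fix the matrices $B_i$ and $C_i$ of a local code. For $S\subseteq[r]$, define
$$\varphi(S)=\inf_{(W_i,U_i)_{i\in S}}\left[\sum_{i\in S}\Big\|W_i-\frac1qI\Big\|^2+\frac1s\Big\|\sum_{i\in S}(W_iB_i+U_iC_i)-rI\Big\|^2\right].$$
Choosing $W_i=0$ and $U_i=0$ shows that
$$0\le\varphi(S)\le rm\Big(\frac1{q^2}+\frac c{1-c}\Big).\tag{12}$$

Let $\mathbb E^a$ denote expectation when each element of $[r]$ belongs to $S$ independently with probability $a$. By (2), $\Psi\ge\mathbb E^q\varphi$. Proposition 1 then gives
$$V-V_0\ge\frac{1-c}{rm}\,\inf_{B,C}\mathbb E^q\varphi.\tag{13}$$

**Proposition 4.** *For $0<a<\tau<1$ and all matrices $B_i,C_i$,*
$$\mathbb E^a\varphi\ge c\,\frac a\tau\Big(1-\frac a\tau\Big)(m-\tau rm').$$

*Proof.* Draw $T\subseteq[r]$ by including each element with probability $\tau$. Obtain $S$ by keeping each element of $T$ with probability $\sigma=a/\tau$.

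Given $T$, the space $\bigcap_{i\in T}\ker C_i$ has dimension $\kappa\ge m-|T|m'$. Let the columns of $P\in\mathbb R^{m\times\kappa}$ be a basis of this space, chosen so that
$$sP^\top P+\sum_{i\in T}(B_iP)^\top(B_iP)=I.\tag{14}$$
With $b=\sum_{i\in T}\|B_iP\|^2$, taking traces gives $\kappa=s\|P\|^2+b$.

For any $W_i$ and $U_i$, let $R=\sum_{i\in S}(W_iB_i+U_iC_i)-rI$. Since $C_iP=0$ for $i\in S$,
$$\Big(\frac1q\sum_{i\in S}B_i-rI\Big)P=\frac R{\sqrt s}\,\sqrt sP-\sum_{i\in S}\Big(W_i-\frac1qI\Big)B_iP .$$
By (14), the matrix obtained by stacking $\sqrt sP$ and $(B_iP)_{i\in S}$ has operator norm at most one. Hence $\varphi(S)$ is at least the squared norm of the left side.

Now average over $S$ with $T$ fixed, which leaves $P$ fixed. This gives
$$e\triangleq\mathbb E[\varphi(S)\mid T]\ \ge\ \frac{\sigma(1-\sigma)}{q^2}\,b+\|Q\|^2,\qquad Q=\Big(\frac\sigma q\sum_{i\in T}B_i-rI\Big)P .$$
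The triangle inequality gives $r\|P\|\le\|Q\|+(\sigma/q)\sqrt{rb}$. By Cauchy–Schwarz,
$$r^2\|P\|^2\le\Big(1+\frac{\sigma r}{1-\sigma}\Big)e\le\frac{re}{1-\sigma}.$$
Since $1+s/r=1/c$, it follows that
$$m-|T|m'\le s\|P\|^2+b\le\frac{q^2+\sigma s/r}{\sigma(1-\sigma)}\,e\le\frac e{c\,\sigma(1-\sigma)} .$$
Averaging over $T$ completes the proof. ∎

If $x<1/q$, fix $\tau\in(q,1)$ with $\tau x<1$. Proposition 4 with $a=q$, together with (13), gives
$$\mathcal E\ge\frac{c(1-c)}r\cdot\frac q\tau\Big(1-\frac q\tau\Big)\big(1-\tau x-o(1)\big)=\Omega(1/r).$$

If $x>1/q$, fix $0<\eta<a<\tau<1/x$. By Proposition 4, there is a constant $\beta>0$ such that $\mathbb E^a\varphi\ge2\beta m$ for all large $r$, uniformly in $B_i$ and $C_i$. Under $\mathbb E^a$, the event $|S|<(a-\eta)r$ has probability at most $e^{-2\eta^2r}$ [15]. By (12), for large $r$,
$$\mathbb E^a\big[\varphi(S)\,\mathbf 1\{|S|\ge(a-\eta)r\}\big]\ge\beta m .$$

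Because $a<q$, the likelihood ratio $(q/a)^{|S|}\big(p/(1-a)\big)^{r-|S|}$ increases with $|S|$. Bounding it by its value at $|S|=(a-\eta)r$ gives
$$\mathbb E^q\varphi\ge\beta m\,\exp\left(-r\,\mathrm{KL}(a\|q)-\eta r\ln\frac{q(1-a)}{ap}\right).$$
Substitute this into (13), take logarithms, divide by $r$, and let $r\to\infty$. Then let $\eta\to0$ and $a\uparrow1/x$. We obtain
$$\liminf_{r\to\infty}\frac{\ln\mathcal E}r\ge-\mathrm{KL}(1/x\,\|\,q),$$
which matches the upper bound. ∎
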